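# A SHORT PROOF OF THE CONVERGENCE BOUND FOR ERROR-COMPENSATED GRADIENT DESCENT ON STRONGLY CONVEX QUADRATICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Khirirat, Magnússon and Johansson showed that, on strongly convex quadratics, gradient descent with a bounded error compressor and Hessian-weighted memory keeps its linear rate up to a residual $\gamma\epsilon$. Here $\gamma$ is the step-size and $\epsilon$ bounds the compression error. This paper proves their theorem in full from a single one-step identity. The proof covers every $0<\gamma\le 2/(\mu+L)$, where $\mu$ and $L$ bound the spectrum of the Hessian, and it needs no sums of past errors and no comparison run. The underlying cancellation is known, and our contribution is a shorter route from it to the theorem. The same identity sharpens their incremental gradient bound, under a step-size restriction that we show to be necessary.

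***Index Terms***— Error compensation, quantization, quadratic optimization, virtual iterates, incremental gradient methods.

## 1. INTRODUCTION

Distributed optimization methods often compress their gradients to save communication [1]. The price is accuracy, since an error made in one step is inherited by later iterates. Error compensation counters this by storing what the compressor discards and feeding it back in the next step [2, 3].

Khirirat, Magnússon and Johansson [4] quantified the gain for quadratics whose Hessian $A$ satisfies $0\prec\mu I_d\preceq A\preceq LI_d$. Their main result, [4, Theorem 2], treats the step-sizes $\gamma=1/L$ and $\gamma=2/(\mu+L)$. It says that a memory weighted by $I_d-\gamma A$ lowers the residual from $\epsilon/\mu$ to $\gamma\epsilon$. No proof is printed in [4], and we know of two in later work. The journal version [5, Section IV-A] expands the iterate and the memory as weighted sums of past errors and matches the two sums. Lin, Kostina and Hassibi [6] show that a related method tracks a separate run of uncompressed gradient descent, and their argument also yields the theorem.

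This paper gives a shorter proof: subtracting one update rule from the other removes the compressor and leaves a geometric sequence. The subtraction is the standard *virtual iterate* device [3, 7, 8], which descends from perturbed iterate analysis [9]. The resulting formula for the iterates is already in [5, Eq. (22)] and, in another form, in [6]. We claim neither as new. Our proof removes the main computation of [5]. Its advantage over the argument of [6] is small, as Section 3 explains. Section 4 applies the same step to incremental methods, and Section 5 examines tightness.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. For a symmetric matrix, this norm is the largest absolute value of an eigenvalue. The identity matrix is $I_d$, and $A\preceq A'$ means that $A'-A$ is positive semidefinite. The minimizer of the objective is $x^\star$, and $0^0=1$.

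## 2. COMPRESSION

We use the compressor model of [4].

**Definition 1.** *Let $\epsilon>0$. A map $Q:\mathbb{R}^d\to\mathbb{R}^d$ is a* bounded error compressor *(BEC) with accuracy $\epsilon$ if $\|z-Q(z)\|\le\epsilon$ for every $z\in\mathbb{R}^d$.*

For example, rounding each coordinate to a nearest multiple of $\Delta$ is a BEC with $\epsilon=\Delta\sqrt d/2$. From now on, $Q$ is an arbitrary BEC with accuracy $\epsilon$.

## 3. COMPRESSED GD

The problem in this section is

$$\underset{x\in\mathbb{R}^d}{\text{minimize}}\quad f(x)=\tfrac12x^TAx+b^Tx, \tag{1}$$

where $A$ is symmetric, $\mu I_d\preceq A\preceq LI_d$ and $0<\mu\le L$. Thus $\nabla f(x)=A(x-x^\star)$. For $0<\gamma\le2/(\mu+L)$, put $\rho=1-\gamma\mu\in[0,1)$. The eigenvalues of $I_d-\gamma A$ lie in $[1-\gamma L,\,1-\gamma\mu]\subseteq[-\rho,\rho]$, so

$$\|I_d-\gamma A\|\le\rho. \tag{2}$$

As a baseline, compressed gradient descent (CGD) iterates

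$$x_{k+1}=x_k-\gamma Q(\nabla f(x_k)). \tag{3}$$

We recall its bound from [4], with the standard proof. The main theorem does not depend on it.

**Theorem 1.** *For problem* (1)*, let $0<\gamma\le2/(\mu+L)$ and $\rho=1-\gamma\mu$. The iterates of* (3) *obey*

$$\|x_k-x^\star\|\le\rho^k\|x_0-x^\star\|+\epsilon/\mu .$$

*Proof.* Let $r_k=\|x_k-x^\star\|$. By (2) and Definition 1, $r_{k+1}\le\rho r_k+\gamma\epsilon$. Equivalently, $r_{k+1}-\epsilon/\mu\le\rho(r_k-\epsilon/\mu)$, and iterating gives the claim. ∎

Error-compensated CGD (EC-CGD) adds a memory $m_k$, weighted by a matrix $B$:

$$
\begin{aligned}
x_{k+1}&=x_k-\gamma Q(z_k),\\
m_{k+1}&=z_k-Q(z_k),\qquad\text{where } z_k=\nabla f(x_k)+Bm_k .
\end{aligned} \tag{4}
$$

This is recursion (4) of [4]. Recursion (5) there is the same method written with $c_k=-m_k$. The main theorem follows.

**Theorem 2.** *For problem* (1)*, let $0<\gamma\le2/(\mu+L)$, $\rho=1-\gamma\mu$, $B=I_d-\gamma A$ and $m_0=0$. For every $k\ge0$, the iterates of* (4) *obey*

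$$\|x_k-x^\star\|\le\rho^k\|x_0-x^\star\|+\gamma\epsilon .$$

*Proof.* Subtracting $\gamma$ times the second update from the first cancels $Q(z_k)$:

$$x_{k+1}-x^\star-\gamma m_{k+1}=x_k-x^\star-\gamma z_k=B\,(x_k-x^\star-\gamma m_k). \tag{5}$$

Since $m_0=0$, it follows that

$$x_k-x^\star=B^k(x_0-x^\star)+\gamma m_k. \tag{6}$$

Now take norms, using $\|B\|\le\rho$ from (2) and $\|m_k\|\le\epsilon$ from Definition 1. ∎

With $\kappa=L/\mu$, the step-size $1/L$ gives $\rho=1-1/\kappa$, and the step-size $2/(\mu+L)$ gives $\rho=1-2/(\kappa+1)$. These are exactly the two cases of [4, Theorem 2].

The derivation of (6) in [5] has four steps. It introduces the gradient errors $\nabla f(x_j)-Q(z_j)$, solves the memory recursion as a convolution of these errors with powers of $B$, solves the iterate recursion as a second convolution, and identifies the two. The single line (5) replaces all four.

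The method of [6] compresses $\nabla f(x_k-\gamma m_k)+m_k$, in our notation. For a quadratic this vector equals $z_k$. After this identification, one obtains Theorem 2 by introducing an uncompressed run, applying the tracking lemma [6, Lemma B.1], and invoking the convergence theorem for gradient descent. Our proof merges these steps into (5) and (2). However, $x_k-\gamma m_k$ is the same quantity that [6] tracks. The gain over that argument is therefore one of length only. If proofs that share an invariant are counted as the same proof, ours ties with it.

## 4. COMPRESSED IGM

We next turn to finite sums,

$$\underset{x\in\mathbb{R}^d}{\text{minimize}}\quad \sum_{i=1}^nf_i(x),\qquad f_i(x)=\tfrac12x^TA_ix+b_i^Tx . \tag{7}$$

Each $A_i$ is symmetric with $\bar\mu I_d\preceq A_i\preceq\bar LI_d$ and $\bar\mu>0$, and we assume $\|\nabla f_i(x^\star)\|\le\sigma$. Note that $\nabla f_i(x)=A_i(x-x^\star)+\nabla f_i(x^\star)$.

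Cycle $k$ of the compressed incremental gradient method (CIGM) performs

$$x_k^{i+1}=x_k^i-\gamma Q(\nabla f_i(x_k^i)),\qquad i=1,\dots,n, \tag{8}$$

with $x_0^1=x_0$ and $x_{k+1}^1=x_k^{n+1}$.

**Theorem 3.** *For problem* (7)*, let $0<\gamma\le2/(\bar\mu+\bar L)$ and $\rho=1-\gamma\bar\mu$. The iterates of* (8) *obey*

$$\|x_k^1-x^\star\|\le\rho^{nk}\|x_0-x^\star\|+(\sigma+\epsilon)/\bar\mu .$$

*Proof.* By (2) applied to $A_i$, each step takes a distance $r$ from $x^\star$ to at most $\rho r+\gamma(\sigma+\epsilon)$. Apply this $nk$ times, as in Theorem 1. ∎

The error-compensated variant (EC-CIGM) of [4] empties its memory at the start of every cycle, so that $m_k^1=0$, and performs

$$
\begin{aligned}
x_k^{i+1}&=x_k^i-\gamma Q(z_k^i),\\
m_k^{i+1}&=z_k^i-Q(z_k^i),\qquad\text{where } z_k^i=\nabla f_i(x_k^i)+B_im_k^i .
\end{aligned} \tag{9}
$$

**Theorem 4.** *For problem* (7)*, let $0<\gamma\le2/(\bar\mu+\bar L)$, $\rho=1-\gamma\bar\mu$, $B_i=I_d-\gamma A_i$ and $m_k^1=0$ for all $k$. The iterates of* (9) *obey*

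$$\|x_k^1-x^\star\|\le\rho^{nk}\|x_0-x^\star\|+\frac{\sigma}{\bar\mu}+\frac{\gamma\epsilon}{1-\rho^n}.$$

*Proof.* Fix $k$, and put $y^i=x_k^i-x^\star-\gamma m_k^i$ and $s=\sigma/\bar\mu$. The subtraction used in (5) gives

$$y^{i+1}=B_iy^i-\gamma\nabla f_i(x^\star).$$

Since $\|B_i\|\le\rho$ and $\gamma\sigma=(1-\rho)s$, we get $\|y^{i+1}\|-s\le\rho(\|y^i\|-s)$. At the two ends of the cycle, $y^1=x_k^1-x^\star$ and $x_{k+1}^1-x^\star=y^{n+1}+\gamma m_k^{n+1}$. Hence $r_k=\|x_k^1-x^\star\|$ satisfies

$$r_{k+1}-s\le\rho^n(r_k-s)+\gamma\epsilon .$$

Iterating yields $r_k-s\le\rho^{nk}(r_0-s)+\gamma\epsilon/(1-\rho^n)$, which implies the claim. ∎

The residuals stated in [4, Theorems 3 and 4] are, respectively,

$$\frac{(\sigma+\epsilon)/\bar\mu}{1-\rho^n}\qquad\text{and}\qquad\frac{\sigma/\bar\mu+\gamma\epsilon}{1-\rho^n}.$$

Ours are never larger. Our step-size range does, however, omit part of the range printed there, which is $\gamma=1/(\theta\bar L)$ with $0<\theta<\bar L/\bar\mu$. We require $\theta\ge(1+\bar\mu/\bar L)/2$.

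This restriction cannot be avoided. Suppose that $\gamma>2/(\bar\mu+\bar L)$, and take $n=1$, $A_1=\operatorname{diag}(\bar\mu,\bar L)$, $b_1=0$, $Q(z)=z$ and $x_0=(0,t)$ with $t>0$. Both methods give $\|x_1^1-x^\star\|=(\gamma\bar L-1)t$. Since $\gamma\bar L-1>1-\gamma\bar\mu$, this exceeds $(1-\gamma\bar\mu)t$ plus any fixed residual once $t$ is large. Theorem 2 is not affected by this issue.

## 5. TIGHTNESS RESULTS

Tightness was examined numerically in [4]. Formula (6) gives an exact example, similar to the one used for CGD in [5, Example 1]. Suppose that $Av=\mu v$ for a unit vector $v$. Take $Q(z)=z-\epsilon v$ and $x_0=x^\star+tv$ with $t\ge0$. Then $m_k=\epsilon v$ for $k\ge1$, so

$$x_k-x^\star=(\rho^kt+\gamma\epsilon)\,v .$$

Thus Theorem 2 holds with equality at every $k\ge1$.

Next use the same compressor and initial point in (7), with $f_i=f$ for all $i$, $\bar\mu=\mu$, $\bar L=L$ and $\sigma=0$. Along $v$, a step of CIGM acts as $r\mapsto\rho r+\gamma\epsilon$, and a cycle of EC-CIGM acts as $r\mapsto\rho^nr+\gamma\epsilon$. The limits are $\epsilon/\bar\mu$ and $\gamma\epsilon/(1-\rho^n)$. The compression terms in Theorems 3 and 4 therefore cannot be lowered.

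Finally, the weight that produces the cancellation in (5) is the only one for which Theorem 2 is true.

**Proposition 5.** *For problem* (1)*, let $\gamma>0$ and let $B\in\mathbb{R}^{d\times d}$ be such that $D=I_d-\gamma A-B\ne0$. There is a BEC with accuracy $\epsilon$ for which* (4)*, started from $x_0=x^\star$ and $m_0=0$, gives*

$$\|x_2-x^\star\|=(1+\|D\|)\,\gamma\epsilon>\gamma\epsilon .$$

*Proof.* Choose unit vectors $v,w$ with $Dv=\|D\|w$. Set $Q(0)=-\epsilon v$ and $Q(z)=z-\epsilon w$ for $z\ne0$. Then $z_0=0$, $m_1=\epsilon v$, $x_1-x^\star=\gamma\epsilon v$ and $z_1=\epsilon(v-Dv)$. If $z_1=0$, then $v=\|D\|w$, which forces $v=w$. So $m_2=\epsilon w$ whether or not $z_1=0$, and

$$x_2-x^\star=x_1-x^\star-\gamma z_1+\gamma m_2=\gamma\epsilon\,(1+\|D\|)\,w .\qquad∎$$

## 6. CONCLUSIONS

On a strongly convex quadratic, with $B=I_d-\gamma A$, each step of EC-CGD multiplies $x_k-x^\star-\gamma m_k$ by $B$, whatever the compressor returns. Together with an eigenvalue bound and the triangle inequality, this proves the main theorem of [4]. The argument shortens the known ones without changing their mechanism. For step-sizes up to $2/(\bar\mu+\bar L)$, it also gives a sharper form of the error-compensated incremental bound.
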